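\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\title{Minimization with Polymorphisms via Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown-Cohen and Raghavendra showed that a function $f:[q]^n\to\R^+$, given by a value oracle, can be approximately minimized in polynomial time if it admits a fractional polymorphism that is measure preserving and transitive symmetric. Their proof rests on a correlation decay theorem, obtained from hypercontractivity and the Berry--Esseen theorem.

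We give a short, elementary and self-contained proof. The polymorphism defines a tournament on the alphabet. Three instances of the polymorphism inequality show that $f$ is submodular when the alphabet is ordered along any Hamiltonian path of this tournament. Subgradient descent then minimizes $f$, and the resulting algorithm is deterministic.
\end{abstract}

\tableofcontents

\section{Introduction}

Many optimization problems are easy because their solutions can be combined without raising the cost. The standard example is a submodular function $f:\{0,1\}^n\to\R$. Here the coordinatewise AND and OR of two assignments cost no more, on average, than the assignments themselves, and $f$ can be minimized in polynomial time from its values alone. Which other ways of combining solutions lead to such an algorithm, and why?

\paragraph{Fractional Polymorphisms.}
To make the question precise, let $[q]=\{1,\dots,q\}$ with $q\ge2$. An \emph{operation} of arity $k$ is a map $p:[q]^k\to[q]$. It acts on $k$ assignments in $[q]^n$ one coordinate at a time.

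\begin{definition}
Let $\cP$ be a probability distribution over operations of arity $k\ge2$. A function $f:[q]^n\to\R$ \emph{admits} $\cP$ as a \emph{fractional polymorphism} if
\begin{equation}\label{eq:poly}
\E_{p\sim\cP} f\bigl(p(x^{(1)},\dots,x^{(k)})\bigr)\le\frac1k\sum_{j=1}^k f(x^{(j)})
\qquad\text{for all }x^{(1)},\dots,x^{(k)}\in[q]^n.
\end{equation}
\end{definition}

Brown-Cohen and Raghavendra \cite{BR15} singled out two properties of the uniform distribution on AND and OR.

\begin{definition}
The distribution $\cP$ is \emph{measure preserving} if, for all $u\in[q]^k$ and $a\in[q]$,
\[
\Pr_{p\sim\cP}[p(u)=a]=\frac{|\{j:u_j=a\}|}{k}.
\]
It is \emph{transitive symmetric} if every $p\in\supp(\cP)$ has the following property: for all $i,j\in[k]$, some permutation of the arguments that sends $i$ to $j$ leaves $p$ unchanged.
\end{definition}

The condition $k\ge2$ is implicit in \cite{BR15}. For $k=1$, the identity has both properties and every function admits it.

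\subsection{Our Results}

We give a new proof of the main theorem of \cite{BR15} (Theorem 1.15 there). As in that paper, $\cP$ is fixed and known to the algorithm, and $f$ is accessed through a value oracle. The original algorithm is randomized, while ours is not.

\begin{theorem}\label{thm:main}
Let $\cP$ be measure preserving and transitive symmetric. There is a deterministic algorithm that, given $\eps>0$ and a value oracle for a function $f:[q]^n\to[0,\infty)$ admitting $\cP$, finds $x\in[q]^n$ with
\[
f(x)\le\min_{y\in[q]^n}f(y)+\eps\norm{f}_\infty .
\]
It makes at most $(N+1)\lceil N^2/\eps^2\rceil$ queries, where $N=n(q-1)$, and $\mathrm{poly}(N,1/\eps)$ arithmetic operations.
\end{theorem}

The proof shows that every such $f$ is submodular once the alphabet is suitably ordered (Theorem~\ref{thm:order}). It relies on no outside result, not even on submodular function minimization. The other results of \cite{BR15}, on correlation decay and on Max-CSPs, are neither used nor reproved here.

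\subsection{Related Work}

The proof in \cite{BR15} applies $\cP$ repeatedly to a distribution on $[q]^n$ and shows that the correlations between coordinates decay. This takes singular value decompositions, hypercontractivity and the Berry--Esseen theorem. It yields a randomized estimator for the convex extension of $f$, which is passed to a gradient-free method of Nesterov. Correlation decay is studied further in \cite{BR16}.

The work closest to our argument concerns \emph{conservative} valued constraint languages, which are those containing all unary cost functions. Kolmogorov and \v{Z}ivn\'y \cite{KZ13} showed that a conservative finite-valued language either expresses a function $h$ with $h(a,a)+h(b,b)>h(a,b)+h(b,a)$ for some $a,b$, or admits a \emph{symmetric tournament pair}, the analogue of $(\min,\max)$ for a tournament. In the second case the language is submodular under some total order. This last fact is implicit in the work of Cohen, Cooper and Jeavons \cite{CCJ08}, and is proved in \cite[Section~4]{Kol12} and \cite[Appendix~A]{KTZ15}.

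Every unary function admits every measure preserving $\cP$. So the existence of our order can also be derived from these results, after excluding the first case. That route closes the language under gadget constructions, two-colors a graph on pairs of symbols, extends the resulting inequality to all arities by induction, and finally removes the cycles of the tournament. We take from it the idea of examining $2\times2$ restrictions and orienting pairs of symbols. Our contribution is a direct argument that avoids those steps: the tournament is read off from $\cP$, and its cycles are left in place. That every tournament has a Hamiltonian path is a theorem of R\'edei \cite{Red34}, whose short proof we recall.

The algorithmic half of the proof is standard, and we include it for completeness. It is subgradient descent on the Lov\'asz extension \cite{Lov83}, with subgradients from the greedy algorithm of Edmonds \cite{Edm70}. Bach \cite{Bac19} develops this method on $[q]^n$, and Axelrod, Liu and Sidford \cite{ALS20} give a faster randomized version.

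\subsection{Technical Overview}

Submodularity on $[q]^n$ is a local condition. It involves only two coordinates at a time, and only two \emph{consecutive} symbols in each. On such a $2\times2$ square, any function is a sum of unary functions and a multiple of the indicator of one corner. A measure preserving $\cP$ leaves the averages of the unary functions unchanged. Hence, if the corner has positive cost and no input lies there, then no output lies there.

We apply this observation to inputs in which one symbol $a$ appears among $k-1$ copies of another symbol $b$. Let $W_{ab}$ be the set of operations that return the lone $a$. Comparing $W_{ab}$ with $W_{ba}$ lexicographically orients the pair $\{a,b\}$. The observation gives the submodular inequality on every square whose sides follow this orientation. The orientation may have cycles, but since only consecutive symbols matter, a Hamiltonian path is all that we need.

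\section{Background}

We write $e_i$ for the $i$th unit vector. For $x,y\in[q]^n$, the relation $x\le y$, the minimum $x\wedge y$ and the maximum $x\vee y$ are taken coordinatewise.

\begin{definition}
A function $f:[q]^n\to\R$ is \emph{submodular} if
\begin{equation}\label{eq:local}
f(x)+f(x+e_i+e_j)\le f(x+e_i)+f(x+e_j)
\end{equation}
for all $i\ne j$ and all $x\in[q]^n$ with $x_i,x_j<q$.
\end{definition}

In words, raising a coordinate other than $i$ cannot increase the increment of $f$ in direction $i$. Applying this repeatedly gives
\begin{equation}\label{eq:diff}
f(x+e_i)-f(x)\ge f(x'+e_i)-f(x')
\qquad\text{whenever }x\le x'\text{ and }x_i=x'_i<q.
\end{equation}
As is well known \cite{Top78}, the definition agrees with the usual one, $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$. Indeed, the usual inequality contains \eqref{eq:local}, and it follows by summing \eqref{eq:diff} along parallel monotone paths from $x\wedge y$ to $x$ and from $y$ to $x\vee y$.

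\section{Hidden Submodularity}

An example from \cite{BR15} shows how submodularity can arise from operations that do not resemble $\min$ and $\max$. On the alphabet $\{0,1\}$, let $\cP$ be the majority of three bits with probability $2/3$, and their parity with probability $1/3$. Suppose that $h:\{0,1\}^2\to\R$ admits $\cP$. On the assignments $(0,1),(1,0),(1,1)$, majority returns $(1,1)$ and parity returns $(0,0)$. Thus \eqref{eq:poly} reads
\[
2h(1,1)+h(0,0)\le h(0,1)+h(1,0)+h(1,1),
\]
which is the submodular inequality.

In general the operations are not known explicitly, and the alphabet comes with no preferred order. The conclusion nevertheless survives.

\begin{theorem}[Hidden Submodularity]\label{thm:order}
Let $\cP$ be measure preserving and transitive symmetric. The alphabet $[q]$ can be relabeled, in a way computable from $\cP$ alone, so that every function $f:[q]^n\to\R$ admitting $\cP$ is submodular.
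\end{theorem}

The proof is in Section~\ref{sec:order}. We first derive the algorithm from it.

\section{Minimization in the Value Oracle Model}\label{sec:alg}

\subsection{Greedy Chains}

Let $K$ be the set of $n\times(q-1)$ matrices with entries in $[0,1]$ and nonincreasing rows, viewed as vectors in $\R^N$. Encode $y\in[q]^n$ by the matrix $\chi(y)\in K$ whose $(i,a)$ entry is $1$ if $a<y_i$ and $0$ otherwise.

\begin{definition}[Greedy chain]
Given $z\in K$, list its positions $(i_1,a_1),\dots,(i_N,a_N)$ in nonincreasing order of their entries, breaking ties lexicographically. The \emph{chain} $x^0,\dots,x^N$ and the \emph{increment vector} $g\in\R^N$ of $z$ are
\[
x^0=(1,\dots,1),\qquad x^t=x^{t-1}+e_{i_t},\qquad g_{i_t,a_t}=f(x^t)-f(x^{t-1}).
\]
\end{definition}

Position $(i,a)$ is listed before $(i,a+1)$. So step $t$ raises coordinate $i_t$ from $a_t$ to $a_t+1$, and $x^N=(q,\dots,q)$.

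\begin{lemma}\label{lem:greedy}
If $f$ is submodular, then for every $z\in K$ and $y\in[q]^n$,
\[
\min_{0\le t\le N}f(x^t)-f(y)\le\ip{g,z-\chi(y)}.
\]
\end{lemma}

\begin{proof}
Put $\theta_0=1$, $\theta_{N+1}=0$, and $\theta_t=z_{i_t,a_t}$ for $1\le t\le N$. This sequence is nonincreasing, so summation by parts gives
\[
f(x^0)+\ip{g,z}=\sum_{t=0}^N(\theta_t-\theta_{t+1})f(x^t)\ge\min_t f(x^t).
\]
Next, follow the points $x^t\wedge y$, which run from $x^0$ to $y$. If $a_t\ge y_{i_t}$, step $t$ leaves the point unchanged. Otherwise it raises coordinate $i_t$ from $a_t$ to $a_t+1$. As $x^{t-1}\wedge y\le x^{t-1}$, the increment of $f$ is then at least $g_{i_t,a_t}$, by \eqref{eq:diff}. Summing over $t$,
\[
f(x^0)+\ip{g,\chi(y)}\le f(y).
\]
Subtracting this from the previous display proves the lemma.
\end{proof}

\subsection{Subgradient Descent}

By Lemma~\ref{lem:greedy}, either the chain contains a good assignment, or a small step along $-g$ brings $z$ closer to an optimal one. This suggests the following algorithm.

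\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
Relabel the alphabet as in Theorem~\ref{thm:order}. Set $z=0$, and repeat $T=\lceil N^2/\eps^2\rceil$ times:
\begin{enumerate}\itemsep0pt
\item Query $f$ on the chain of $z$ and compute $g$. If $g=0$, leave the loop.
\item Replace $z$ by $z-\frac{\eps}{N}w$, where $w=g/\norm{g}_\infty$.
\item Return $z$ to $K$: clip each entry to $[0,1]$, and sort each row into nonincreasing order.
\end{enumerate}
Output the queried assignment of least value.
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each round takes $N+1$ queries and $\mathrm{poly}(N)$ arithmetic operations, which gives the stated bounds. For rational data the bit lengths are polynomial too, since each entry of $z$ is $0$ or $1$ minus a sum of at most $T$ terms $\eps w_{i,a}/N$.

By Theorem~\ref{thm:order}, $f$ is submodular after the relabeling. Let $y$ be a minimizer, and suppose that every queried value exceeds $f(y)+\eps\norm{f}_\infty$. In each round, Lemma~\ref{lem:greedy} and $f\ge0$ give
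\[
\ip{g,z-\chi(y)}>\eps\norm{f}_\infty\ge\eps\norm{g}_\infty .
\]
Hence $g\ne0$ and $\ip{w,z-\chi(y)}>\eps$. Since $\norm{w}_2^2\le N$,
\[
\Bigl\lVert z-\frac{\eps}{N}w-\chi(y)\Bigr\rVert_2^2
<\norm{z-\chi(y)}_2^2-\frac{2\eps^2}{N}+\frac{\eps^2}{N}.
\]
Clipping does not increase the distance to $\chi(y)$. Neither does sorting: it preserves $\norm{z}_2$, and it cannot decrease $\ip{z,\chi(y)}$ because each row of $\chi(y)$ consists of ones followed by zeros.

Thus $\norm{z-\chi(y)}_2^2$, which is initially at most $N$, drops by more than $\eps^2/N$ in every round. After $T$ rounds it is negative, a contradiction.
\end{proof}

\begin{remark}
If $f$ takes both signs, then $\norm{g}_\infty\le2\norm{f}_\infty$, and it suffices to run the algorithm with $\eps/2$. If $\cP$ is unknown, one can try all $q!$ relabelings and keep the best output.
\end{remark}

\begin{remark}
With one citation, Theorem~\ref{thm:order} also gives exact minimization. Schrijver \cite{Sch00} minimizes, in strongly polynomial time, an oracle-given submodular function on a family of sets closed under union and intersection, given the least member and the least member containing each element. The supports of the matrices $\chi(y)$ form such a family.
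\end{remark}

\section{Hidden Submodularity for Symmetric Polymorphisms}\label{sec:order}

It remains to prove Theorem~\ref{thm:order}. Fix a measure preserving and transitive symmetric $\cP$ of arity $k\ge2$. By measure preservation, every $p\in\supp(\cP)$ always returns one of its arguments.

\subsection{Forbidden Corners}

For $h:[q]^2\to\R$ and symbols $a\ne b$ and $c\ne d$, write
\[
\Delta=h(a,c)+h(b,d)-h(a,d)-h(b,c).
\]

\begin{lemma}\label{lem:corner}
Suppose that $h$ admits $\cP$ and $\Delta>0$. Let $u\in\{a,b\}^k$ and $v\in\{c,d\}^k$ satisfy $(u_j,v_j)\ne(a,c)$ for all $j$. Then $(p(u),p(v))\ne(a,c)$ for all $p\in\supp(\cP)$.
\end{lemma}

\begin{proof}
On the square $\{a,b\}\times\{c,d\}$ we have
\[
h(s,t)=h(s,d)+h(b,t)-h(b,d)+\Delta\cdot\mathbf{1}[(s,t)=(a,c)].
\]
Draw $p\sim\cP$, and draw $j\in[k]$ uniformly. By measure preservation, $p(u)$ is distributed as $u_j$, and $p(v)$ as $v_j$. So each of the first three terms has the same mean at $(p(u),p(v))$ as at $(u_j,v_j)$. Cancelling these terms in \eqref{eq:poly} leaves
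\[
\Delta\cdot\Pr_p[(p(u),p(v))=(a,c)]\le\Delta\cdot\Pr_j[(u_j,v_j)=(a,c)]=0.\qedhere
\]
\end{proof}

\subsection{The Tournament}

For distinct $a,b\in[q]$, let
\[
W_{ab}=\{p\in\supp(\cP):p(a,b,\dots,b)=a\}.
\]
This set has probability $1/k$, so it is nonempty. By transitive symmetry, placing the lone $a$ in any other position defines the same set.

Fix a total order $\preceq$ on the subsets of $\supp(\cP)$ that extends inclusion, such as the lexicographic order of their indicator vectors. Write
\[
a\to b\qquad\text{if}\qquad W_{ba}\preceq W_{ab}.
\]
For any distinct $a$ and $b$, at least one of $a\to b$ and $b\to a$ holds. It does no harm if both do.

\begin{lemma}\label{lem:square}
If $h$ admits $\cP$, and $a\to b$ and $c\to d$, then $\Delta\le0$.
\end{lemma}

\begin{proof}
Suppose $\Delta>0$, and apply Lemma~\ref{lem:corner} to three pairs of inputs:
\[
\begin{array}{c@{\qquad}c@{\qquad}l}
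u & v & \text{conclusion}\\ \hline
(a,b,b,\dots,b) & (d,c,c,\dots,c) & W_{ab}\subseteq W_{dc}\\
(b,a,a,\dots,a) & (c,d,d,\dots,d) & W_{cd}\subseteq W_{ba}\\
(a,b,b,\dots,b) & (d,c,d,\dots,d) & W_{ab}\cap W_{cd}=\emptyset
\end{array}
\]
(For $k=2$, keep the first two entries of each tuple.) The first two rows, together with $c\to d$ and $a\to b$, give
\[
W_{ab}\preceq W_{dc}\preceq W_{cd}\preceq W_{ba}\preceq W_{ab}.
\]
Hence $W_{ab}=W_{cd}$. This set is nonempty, which contradicts the third row.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We arrange the symbols in a list in which each points to the next. Insert them one at a time, placing a new symbol $s$ just before the first listed $a$ with $s\to a$, or at the end if there is none. If $s$ has a predecessor $b$, then $s\to b$ fails, so $b\to s$, and the property is maintained. Relabel the alphabet along the final list, so that
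\[
1\to2\to\dots\to q.
\]

Now let $f$ admit $\cP$, and take $i\ne j$ and $x\in[q]^n$ with $x_i,x_j<q$. Let $h(s,t)$ be the value of $f$ at $x$ with coordinates $i$ and $j$ replaced by $s$ and $t$. Then $h$ admits $\cP$, because $p(r,\dots,r)=r$ for all $r\in[q]$ and $p\in\supp(\cP)$. Lemma~\ref{lem:square}, with $(a,b)=(x_i,x_i+1)$ and $(c,d)=(x_j,x_j+1)$, is exactly \eqref{eq:local}.
\end{proof}

\begin{thebibliography}{KTZ15}

\bibitem[ALS20]{ALS20}
B.~Axelrod, Y.~P. Liu, and A.~Sidford, \emph{Near-optimal approximate discrete and continuous submodular function minimization}, SODA 2020. arXiv:1909.00171.

\bibitem[Bac19]{Bac19}
F.~Bach, \emph{Submodular functions: from discrete to continuous domains}, Math. Program. \textbf{175} (2019). arXiv:1511.00394.

\bibitem[BR15]{BR15}
J.~Brown-Cohen and P.~Raghavendra, \emph{Combinatorial optimization algorithms via polymorphisms}, 2015. arXiv:1501.01598; ECCC TR15-007.

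\bibitem[BR16]{BR16}
J.~Brown-Cohen and P.~Raghavendra, \emph{Correlation decay and tractability of CSPs}, ICALP 2016.

\bibitem[CCJ08]{CCJ08}
D.~A. Cohen, M.~C. Cooper, and P.~G. Jeavons, \emph{Generalising submodularity and Horn clauses: tractable optimization problems defined by tournament pair multimorphisms}, Theoret. Comput. Sci. \textbf{401} (2008).

\bibitem[Edm70]{Edm70}
J.~Edmonds, \emph{Submodular functions, matroids, and certain polyhedra}, Combinatorial Structures and Their Applications, Gordon and Breach, 1970.

\bibitem[Kol12]{Kol12}
V.~Kolmogorov, \emph{The power of linear programming for valued CSPs: a constructive characterization}, 2012. arXiv:1207.7213.

\bibitem[KT\v{Z}15]{KTZ15}
V.~Kolmogorov, J.~Thapper, and S.~\v{Z}ivn\'y, \emph{The power of linear programming for general-valued CSPs}, SIAM J. Comput. \textbf{44} (2015). arXiv:1311.4219.

\bibitem[K\v{Z}13]{KZ13}
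V.~Kolmogorov and S.~\v{Z}ivn\'y, \emph{The complexity of conservative valued CSPs}, J. ACM \textbf{60} (2013). arXiv:1110.2809; for the finite-valued case see also arXiv:1008.1555.

\bibitem[Lov83]{Lov83}
L.~Lov\'asz, \emph{Submodular functions and convexity}, Mathematical Programming: The State of the Art, Springer, 1983.

\bibitem[R\'ed34]{Red34}
L.~R\'edei, \emph{Ein kombinatorischer Satz}, Acta Litt. Sci. Szeged \textbf{7} (1934).

\bibitem[Sch00]{Sch00}
A.~Schrijver, \emph{A combinatorial algorithm minimizing submodular functions in strongly polynomial time}, J. Combin. Theory Ser. B \textbf{80} (2000).

\bibitem[Top78]{Top78}
D.~M. Topkis, \emph{Minimizing a submodular function on a lattice}, Oper. Res. \textbf{26} (1978).

\end{thebibliography}

\end{document}
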